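# Efficient estimation of multivariate location and shape in the presence of asymmetry, with unknown scale

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Robust estimation, identifiability, shape matrices, adaptive estimation, minimax variance, asymmetry.

*AMS subject classifications:* Primary 62H12; secondary 62G05, 62G20, 62G35.

## ABSTRACT

A distribution on $\mathbb R^m$, $m\ge2$, is assumed to be elliptically symmetric within a central ellipsoid of unknown location, shape and scale, and is arbitrary elsewhere. After standardization the ellipsoid has a known finite radius, and the law on it is a symmetric $\epsilon$-contamination of a known density which is positive, continuous and radially nonincreasing. The exact bound $\epsilon^*$ for identifiability of location and shape is found. For normal and $t$ laws with $m\ge3$, identifiability holds precisely when the uncontaminated central mass exceeds one half. For each known $\epsilon<\epsilon^*$, an affine equivariant estimator is constructed whose studentized error is normal to within $n^{-1/2}$ times a power of $\log n$, uniformly over the model. The contamination need not be smooth. The estimator is locally asymptotically minimax at every distribution in the model. It also attains the minimax variances for location and for shape among all estimators, including those which are given the scale.

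## 1. INTRODUCTION AND SUMMARY

Collins (1976) adapted the minimax theory of Huber (1964) to errors whose symmetry fails in the tails, and Collins (1982) treated location vectors with known scatter. Wiens and Zheng (1986), hereafter WZ, estimated location and scatter together, in a model which is elliptically symmetric only within Mahalanobis radius $r$. Their main result, Theorem 4.1, is the asymptotic normality of redescending $M$-estimators. For finite $r$ it requires a known scale, a continuously differentiable density, and a proportion $\epsilon$ of symmetric contamination below a sufficient bound $\epsilon_1^*$ for identifiability. It concerns one distribution at a time, and the accompanying optimality theory compares $M$-estimators only.

Other work covers neighbouring models. Bickel (1982) and Hallin, Oja and Paindaveine (2006) study efficient estimation when the whole distribution is elliptical. Cuesta-Albertos, Matrán and Mayo-Iscar (2008) allow outliers outside a central ellipsoid and obtain root-$n$ estimators with unknown scale, but their radial density is known exactly. Salibian-Barrera and Zamar (2004) prove uniform asymptotic normality for univariate location estimators, centred at their own limiting values. When contamination may be asymmetric everywhere, an error of order $\epsilon$ is unavoidable (Chen, Gao and Ren 2018). We know of no earlier efficiency theory for the WZ model with $r<\infty$ and unknown scale.

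In this paper we remove the restrictions listed above, for finite $r$ and an uncontaminated density which is positive on the central region. Section 2 gives the exact identifiability bound $\epsilon^*$, which WZ placed between $\epsilon_1^*$ and a necessary bound $\epsilon_2^*$. Section 3 shows that a minimum distance estimator is uniformly root-$n$ consistent for every $\epsilon<\epsilon^*$.

Section 4 contains the main theorem. The scale is not identifiable, and so neither is the region of symmetry. However, the *smallest* ellipsoid consistent with the model is identifiable, and it lies inside the true one. We estimate it from below, estimate the score functions on it, and take one scoring step. The resulting estimator satisfies a uniform Berry–Esseen bound. If the scale is supplied, a variant has asymptotic covariance no larger than that of any of the WZ estimators.

Section 5 shows that the Fisher information on the smallest ellipsoid is the efficiency bound when the scale is unknown, and that ignorance of the scale does not increase the minimax variance. Proofs are collected in the Appendix.

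Several tools are borrowed. They are minimum distance estimation (Donoho and Liu 1988), one-sided estimation of a semicontinuous functional (Donoho 1988), penalized score estimation (Cox 1985), one-step estimation (Bickel 1975), and the variational definition of Fisher information (Huber 1981). The overlapping ellipsoids of Section 2 come from Example 2.2 of WZ.

## 2. THE MODEL AND THE EXACT IDENTIFIABILITY BOUND

Let $m\ge2$, $0<r<\infty$ and $B=\{y\in\mathbb R^m:|y|<r\}$. Write $\nu(x)$ for the area of the sphere of radius $x$, and $Qf$ for $\int f\,dQ$. For a known function $w$, let $W$ be the measure on $B$ with density $w(|y|)$, and put $H(x)=\int_0^x w\nu$. We assume throughout:

**(W)** The function $w$ is positive, continuous and nonincreasing on $[0,r]$, and $\frac12<H(r)<1$.

If $H(r)\le\frac12$, two disjoint ellipsoids can carry the same distribution's centre, and location is never identifiable.

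For known $\epsilon\in[0,1)$, let $\mathcal Q$ be the set of orthogonally invariant measures $Q$ on $B$ such that
$$Q\ge(1-\epsilon)W,\qquad Q(B)\le(1-\epsilon)H(r)+\epsilon. \tag{2.1}$$
A parameter is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite. We write $\Sigma=s^2V$ with $\det V=1$, and call $s$ the scale and $V$ the shape. Put $\theta_0=(0,I)$ and $E(\theta)=\mu+\Sigma^{1/2}B$. If $X\sim P$, let $P^\theta$ be the restriction to $B$ of the law of $\Sigma^{-1/2}(X-\mu)$. The model is
$$\mathcal P(\theta)=\{P:P^\theta\in\mathcal Q\},\qquad \mathcal P=\bigcup_\theta\mathcal P(\theta).$$
This is the model of WZ without their regularity condition (C1), which their Example 2.2 also sets aside. The contamination may be singular.

Given $\theta_1,\theta_2$, write $E_i=E(\theta_i)$ and $|x|_i=|\Sigma_i^{-1/2}(x-\mu_i)|$. Let $r_i$ be the infimum of $|x|_i$ on $E_1\cap E_2$, with $r_i=r$ if this set is empty. Define
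$$S_i=\{x:r_i\le|x|_i<r\},\qquad c_0=\max_i s_i^{-m}w(r_i),\qquad M_i=H(r_i)+c_0\operatorname{vol}S_i,$$
$$K(\theta_1,\theta_2)=\max\{M_1+M_2-c_0\operatorname{vol}(E_1\cap E_2),\ M_1+1-H(r),\ M_2+1-H(r)\}.$$
Our bound is given by a finite-dimensional minimization:
$$(1-\epsilon^*)^{-1}=K^*=\inf_\theta K(\theta_0,\theta). \tag{2.2}$$
The bounds of WZ are $\epsilon_1^*=\min(\epsilon_3^*,\epsilon_4^*)$ and $\epsilon_2^*=\min(\epsilon_4^*,\epsilon_5^*)$, where $(1-\epsilon_i^*)^{-1}=K_i$ and
$$K_3=H(r)+\inf_{0\le\rho\le r}\Big\{H(\rho)+\tfrac12w(\rho)\int_\rho^r\nu\Big\},\quad K_4=1-H(r)+w(0)\operatorname{vol}B,\quad K_5=2H(r).$$

**THEOREM 2.1.**

(i) *The pair $(\mu,V)$ is identifiable in $\mathcal P$ if and only if $\epsilon<\epsilon^*$.*

(ii) $\epsilon_1^*\le\epsilon^*\le\epsilon_2^*$.

(iii) *If $m\ge3$ and $w(x)2^{x^2/r^2}$ is nonincreasing on $[0,r]$, then $\epsilon^*=\epsilon_2^*$. If $m\ge3$ and $w$ is a normal or multivariate $t$ density, identifiability is equivalent to $(1-\epsilon)H(r)>\frac12$.*

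(iv) *If $m=2$ and $w$ is Lipschitz, then $\epsilon^*<\epsilon_5^*$.*

Thus an uncontaminated central majority suffices for normal and $t$ laws when $m\ge3$, but not in the plane. For the standard normal with $m=3$ and $\epsilon=0.10$, the least permissible radius is about 1.636; Table 1 of WZ requires 1.710.

From now on $\epsilon<\epsilon^*$. Each $P\in\mathcal P$ determines $(\mu,V)$, and by Lemma 6.1 there is a smallest $s=s_P$ for which $P\in\mathcal P(\mu,s^2V)$. Put $\theta_P=(\mu,s_P^2V)$.

We allow more than independent sampling. Let $X_1^\circ,\dots,X_n^\circ$ be independent with law $P$. Those in $E(\theta_P)$ are observed. The others may be replaced by any points outside $E(\theta_P)$, chosen measurably with knowledge of the whole sample. The empirical measure of the observed sample is $P_n$. "Uniformly" will refer both to $P\in\mathcal P$ and to the replacement rule. Positive constants $c,C$ depend only on $m,r,w,\epsilon$, and may change from line to line.

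## 3. ROOT-$n$ CONSISTENT INITIAL ESTIMATORS

Let $\|f\|_k$ be the supremum of the Euclidean norms of the derivatives of $f$ of orders $0,\dots,k$. For a signed measure $N$ on $B$, define
$$\|N\|=\sup\{|Nf|:f\in C_c^m(B),\ \|f\|_m\le1\},\qquad \Delta(\theta,P)=\inf_{Q\in\mathcal Q}\|P^\theta-Q\|.$$
By the Arzelà–Ascoli theorem, this norm metrizes vague convergence of measures of mass at most one. Hence $\mathcal Q$ is compact, and $\Delta(\theta,P)=0$ exactly when $P\in\mathcal P(\theta)$. The function $\Delta$ is affine invariant, and is jointly continuous when $P$ is given the vague topology.

If $\theta_P=\theta_0$, the replacements do not affect $P_n^{\theta_0}$. The identity $f(x)=\int 1\{t\le x\}\,\partial_1\cdots\partial_mf(t)\,dt$, with coordinatewise ordering, then gives
$$\mathbb E\|P_n^{\theta_0}-P^{\theta_0}\|\le \operatorname{vol}(B)\,n^{-1/2}. \tag{3.1}$$

Let $\tilde\theta=(\tilde\mu,\tilde s^2\tilde V)$ satisfy
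$$\Delta(\tilde\theta,P_n)<\inf_\theta\Delta(\theta,P_n)+n^{-1}. \tag{3.2}$$
To make the choice measurable and equivariant, use affine coordinates in which the first $m+1$ affinely independent observations are the origin and the unit vectors. Then take the first solution of (3.2) in a fixed dense sequence of parameters. Samples lying in a hyperplane are treated arbitrarily, and are excluded from claims of equivariance.

**THEOREM 3.1.** *Let $\epsilon<\epsilon^*$. There is $\delta_0>0$ such that, for any probability measure $P$ and any $\theta=(\mu,s^2V)$ with $\delta=\Delta(\theta_0,P)+\Delta(\theta,P)\le\delta_0$,*
$$c\le s\le C,\qquad |\mu|+|V-I|\le C\delta.$$

Applied to $P_n$, with (3.1) and (3.2), this shows that $(\tilde\mu,\tilde V)$ is uniformly root-$n$ consistent in coordinates standardized by $\theta_P$.

## 4. THE ONE-STEP $M$-ESTIMATORS

### 4.1. Derivation of the Estimators.

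The index $j=0$ refers to location and $j=1$ to shape. Let $\mathcal H_0=\mathbb R^m$, and let $\mathcal H_1$ be the space of symmetric matrices with trace zero, under the Frobenius norm. Define
$$h_0(y)=y,\qquad q_0(z)=\frac zm,\qquad L_0a=a+2q_0a',$$
$$h_1(y)=yy'-\frac{|y|^2}mI,\qquad q_1(z)=\frac{2z^2}{m(m+2)},\qquad L_1a=2q_0a+2q_1a'.$$
Within integrals, functions of $z$ are evaluated at $z=|y|^2$.

Let $Q$ be orthogonally invariant, with mass at most one. The second and fourth moments of the uniform law on the sphere give
$$Q(ah_j)=0,\qquad Q\big(a^2\langle h_j,\xi_j\rangle^2\big)=|\xi_j|^2Q(q_ja^2)\quad(\xi_j\in\mathcal H_j), \tag{4.1}$$
and the cross moments between $j=0$ and $j=1$ vanish by parity. The same moments and Taylor's formula show that, for $\xi=(\xi_0,\xi_1)=(t,A)$ with $|\xi|\le1$, and $a$ vanishing on $[r^2,\infty)$,
$$\int(ah_j)\big(e^{-A}(y-t)\big)\,Q(dy)=-\xi_j\,Q(L_ja)+O(\|a\|_2|\xi|^2). \tag{4.2}$$

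Define the information by
$$\mathcal I_j(Q)=\sup_aQ(2L_ja-q_ja^2),\qquad \mathcal I_j^*=\min_{Q\in\mathcal Q}\mathcal I_j(Q). \tag{4.3}$$
The supremum is over smooth, or equivalently $C^1$, functions with compact support in $[0,r^2)$. Rescaling $a$ gives
$$\{Q(L_ja)\}^2\le\mathcal I_j(Q)\,Q(q_ja^2). \tag{4.4}$$
Lemma 6.2 shows that $\mathcal I_j^*>0$. If $Q$ has a positive density $u(|y|)$ with $u\in C^1[0,r]$, that lemma and an integration by parts give
$$\mathcal I_j(Q)=\int_0^r\frac{u'^2}{u}\,\sigma_j,\qquad \sigma_j(x)=\frac{q_j(x^2)}{x^2}\nu(x).$$
With $1/\infty=0$, put
$$\omega_j(P)=s_P^{2-2j}\big/\mathcal I_j(P^{\theta_P}). \tag{4.5}$$

Let $n\ge3$ and $\lambda=1/\log n$. The estimator is obtained from $(\tilde\mu,\tilde V)$ in three steps.

*The ellipsoid.* Put
$$\hat s(\kappa)=\inf\{s>0:\Delta((\tilde\mu,s^2\tilde V),P_n)<\kappa\},\qquad \hat s=\frac1\lambda\int_\lambda^{2\lambda}\hat s(\kappa)\,d\kappa,$$
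and $\hat Q=P_n^{(\tilde\mu,\hat s^2\tilde V)}$. Averaging over $\kappa$ makes $\hat s$ close to a nonrandom number, uniformly in $P$.

*The scores.* Let $\mathcal A$ be the Hilbert space of functions on $[0,\infty)$ which vanish on $[(1-\lambda)r^2,\infty)$ and have $m+2$ square-integrable weak derivatives, with $\|a\|_{\mathcal A}^2=\int(a^{(m+2)})^2$. Let $\hat a_j$ be the unique maximizer over $\mathcal A$ of
$$\hat Q(2L_ja-q_ja^2)-\lambda\|a\|_{\mathcal A}^2. \tag{4.6}$$

*The update.* Put $\hat J_j=\hat Q(L_j\hat a_j)$ and $\hat\xi_j=\hat Q(\hat a_jh_j)/\hat J_j$, and define
$$\hat\mu=\tilde\mu+\hat s\tilde V^{1/2}\hat\xi_0,\qquad \hat V=\tilde V^{1/2}e^{2\hat\xi_1}\tilde V^{1/2},\qquad \hat\omega_j=\hat s^{2-2j}\,\frac{\hat Q(q_j\hat a_j^2)}{\hat J_j^2}.$$

If one of these quantities is undefined, or some $\hat\omega_j$ is zero, retain $(\tilde\mu,\tilde V)$ and put $\hat\omega_j=1$. An affine map of the data acts orthogonally on $\hat Q$, so $(\hat\mu,\hat V)$ is affine equivariant.

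### 4.2. Uniform Asymptotic Normality.

The errors, and their studentized version, are
$$d_0=V^{-1/2}(\hat\mu-\mu),\qquad d_1=\tfrac12\log(V^{-1/2}\hat VV^{-1/2}),\qquad T_n=\sqrt n\Big(\frac{d_0}{\sqrt{\hat\omega_0}},\frac{d_1}{\sqrt{\hat\omega_1}}\Big).$$
Let $(N_0,N_1)$ be standard normal on $\mathcal H_0\times\mathcal H_1$.

**THEOREM 4.1.** *Assume (W) and $\epsilon<\epsilon^*$.*

(i) *Uniformly over $\mathcal P$ and over convex Borel sets $D$,*
$$\big|\Pr(T_n\in D)-\Pr\{(N_0,N_1)\in D\}\big|\le C(\log n)^Cn^{-1/2}.$$

(ii) *There are nonrandom $\omega_{j,n}(P)$ such that $\hat\omega_j/\omega_{j,n}(P)\to1$ in probability, uniformly, and $\omega_{j,n}(P)\to\omega_j(P)$ for every $P\in\mathcal P$. In particular,*
$$\sqrt n(d_0,d_1)\xrightarrow{D}\big(\omega_0(P)^{1/2}N_0,\ \omega_1(P)^{1/2}N_1\big).$$

(iii) $\displaystyle\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \omega_{j,n}(P)/s_P^{2-2j}\le1/\mathcal I_j^*$ *for $j=0,1$.*

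(iv) *Suppose it is known that $\tau(\Sigma)=1$, where $\tau$ is linear and is positive on positive definite matrices. Replace $\hat s$ by $\tau(\tilde V)^{-1/2}$. Then* (i)–(iii) *hold on this submodel, with the true $\theta$ and $s$ in place of $\theta_P$ and $s_P$ throughout, including in the sampling scheme.*

REMARKS.

(1) Part (iv) is the setting of WZ, and there $\tau(\hat V)^{-1}\hat V$ estimates $\Sigma$. With $Q=P^\theta$, the two scalar factors in their covariance matrix are
$$\frac{\alpha_1}{\alpha^2}=\frac{Q(q_0a_0^2)}{\{Q(L_0a_0)\}^2},\qquad \frac{\gamma_1}{(\beta+2\gamma)^2}=\frac{2Q(q_1a_1^2)}{\{Q(L_1a_1)\}^2}.$$
By the delta method, our estimator has the same covariance matrix with these factors replaced by $1/\mathcal I_0(Q)$ and $2/\mathcal I_1(Q)$. Inequality (4.4) extends by approximation to their piecewise smooth scores, so no choice of $a_0,a_1$ does better.

(2) By (i), comparing $|T_n|^2$ with a $\chi^2$ quantile gives confidence regions whose coverage is asymptotically exact, uniformly over $\mathcal P$.

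(3) Let $w$ and $P$ be standard normal. Then $s_P=(1-\epsilon)^{1/m}$. The efficiencies relative to the sample mean and the sample shape matrix are $\Pr(\chi^2_{m+2}<r^2s_P^2)$ and $\Pr(\chi^2_{m+4}<r^2s_P^2)$.

(4) The dimension is fixed, and the constants are not explicit. The minimization (3.2) is not convex, and we make no claim about its computational cost.

## 5. THE MINIMAX PROPERTY

In this section the observations are independent with law $P$. Let $\ell$ be bounded, continuous, nonnegative and nondecreasing on $[0,\infty)$. For any estimator sequence $T$ of $(\mu,V)$, with errors $d_j$ defined as above, put
$$R_{j,n}(T,P)=\mathbb E\,\ell(\sqrt n|d_j|),\qquad G_j(\omega)=\mathbb E\,\ell(\sqrt\omega|N_j|).$$
Write $\hat T=(\hat\mu,\hat V)$ for the estimator of Section 4.1, and $\mathcal P_1$ for the union of the $\mathcal P(\theta)$ with $s=1$.

**THEOREM 5.1.** *Assume (W) and $\epsilon<\epsilon^*$. The following hold for $j=0,1$ and every $T$.*

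(i) *For each $P\in\mathcal P$, with $U$ ranging over the weak neighbourhoods of $P$ in $\mathcal P$,*
$$\inf_U\limsup_n\sup_{P'\in U}R_{j,n}(\hat T,P')=G_j(\omega_j(P))\le\inf_U\liminf_n\sup_{P'\in U}R_{j,n}(T,P').$$
*If the boundary of $E(\theta_P)$ is $P$-null, total variation neighbourhoods may be used instead.*

(ii) $\displaystyle\lim_n\sup_{P\in\mathcal P_1}R_{j,n}(\hat T,P)=G_j(1/\mathcal I_j^*)\le\liminf_n\sup_{P\in\mathcal P_1}R_{j,n}(T,P).$

In (ii) the competitor may use the fact that $s=1$, whereas $\hat T$ does not. The supremum over distributions is taken before the limit in $n$.

Under conditions (A1)–(A4) of WZ, $\mathcal I_j^*$ is the information of their least favourable density $u_*$, although our class is larger. To see this, let $\psi_*=-u_*'/u_*\ge0$ and $\Gamma=\{2(\psi_*\sigma_j)'-\psi_*^2\sigma_j\}/\nu$. They show that $\psi_*(r)=0$, and that $\Gamma$ takes its negative minimum on the support of the least favourable contamination, which has unit mass. For $Q\in\mathcal Q$ with finite information, Lemma 6.2 and an integration by parts then give
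$$\mathcal I_j(Q)\ge\int_0^r(-2\psi_*u'-\psi_*^2u)\sigma_j\ge\int_0^r\Gamma u\nu\ge\int_0^r\Gamma u_*\nu=\int_0^r\frac{u_*'^2}{u_*}\sigma_j.$$
Their minimax variances are therefore attained without knowledge of the scale.

## 6. APPENDIX: PROOFS

### 6.1. Two Lemmas.

**LEMMA 6.1.** *Let $(1-\epsilon)H(r)>\frac12$. If $P_k$ are probability measures with $\Delta(\theta_0,P_k)\to0$ and $\Delta(\theta_k,P_k)\to0$, then $\{\theta_k\}$ is relatively compact in the parameter space.*

*Proof.* Put $E_k=E(\theta_k)$, and suppose that $\operatorname{vol}(E_k\cap B)\to0$ along a subsequence. By Blaschke's selection theorem, along a further subsequence these sets are empty or their closures converge to a compact convex null set. Choose $f\in C_c^m(B)$, supported away from this set, with $0\le f\le1$ and $(1-\epsilon)Wf>\frac12$. Eventually $f$ vanishes on $E_k$, while $P_kf>\frac12$ and $P_k(E_k)>\frac12$. This is impossible.

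Thus $\operatorname{vol}(E_k\cap B)$ is eventually bounded away from zero. Exchanging the two parameters by affine invariance, so is $\operatorname{vol}(E_k\cap B)/\operatorname{vol}E_k$. The first fact bounds the shortest axis of $E_k$ from below, and the second bounds its volume from above. The longest axis is then bounded, and so is the centre, since $E_k$ meets $B$. ∎

The next argument follows Huber (1981, Chapter 4).

**LEMMA 6.2.** *Let $Q\in\mathcal Q$ and $\mathcal I_j(Q)<\infty$. On $B\setminus\{0\}$, $Q$ has a density $u(|y|)$, where $u$ is locally absolutely continuous, $u(r-)$ is finite and positive, and $\int_0^r\sigma_ju'^2/u\le\mathcal I_j(Q)$. If $j=0$ then $Q(\{0\})=0$. If $\epsilon<\epsilon_4^*$, then $u$ is nonconstant, and the minimum $\mathcal I_j^*$ is attained and positive.*

*Proof.* Write the radial law of $Q$ on $(0,r)$ as $\nu(x)U(dx)$. For $\psi\in C_c^\infty(0,r)$ and $a(x^2)=\psi(x)/x$, we have
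$$Q(L_ja)=\int(\psi\sigma_j)'\,dU,\qquad Q(q_ja^2)=\int\psi^2\sigma_j\,dU.$$
By (4.4) and the Riesz theorem, the distributional derivative of $U$ is $-\zeta U$, for some $\zeta$ with $\int\zeta^2\sigma_j\,dU\le\mathcal I_j(Q)$. Since this derivative is a locally finite measure, $U$ has a density $u$. Then $u'=-\zeta u$ is locally integrable. Moreover $u\ge(1-\epsilon)w(r)$, and $(\sqrt u)'$ is square integrable near $r$, which gives the limit.

Take $a(z)=\chi(z/\eta)$, with $\chi$ smooth and compactly supported and $\chi(0)=1$. As $\eta\downarrow0$, $Q(L_0a)\to Q(\{0\})$ and $Q(q_0a^2)\to0$. By (4.4) there is no atom if $j=0$.

A constant $u$ is at least $(1-\epsilon)w(0)$, so that (2.1) gives $\epsilon\ge\epsilon_4^*$. Hence $\mathcal I_j>0$ on $\mathcal Q$ if $\epsilon<\epsilon_4^*$. Finally, $\mathcal I_j$ is lower semicontinuous and $\mathcal Q$ is compact. ∎

### 6.2. Proof of Theorem 2.1.

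Call two parameters *equivalent* if they have the same $(\mu,V)$. The function $K$ is continuous and affine invariant. Since $M_i\ge H(r)$, we have $K\ge1$. If some $r_i=0$, then $M_i\ge w(0)\operatorname{vol}B$ and $K\ge K_4$.

*Construction of a common law.* Suppose that $(1-\epsilon)K(\theta_1,\theta_2)\le1$. Each $E_i\setminus S_i$ is disjoint from the other ellipsoid, and $S_1\cap S_2=E_1\cap E_2$. Consider the density
$$(1-\epsilon)s_i^{-m}w(|x|_i)\ \text{ on }E_i\setminus S_i,\qquad (1-\epsilon)c_0\ \text{ on }S_1\cup S_2. \tag{6.1}$$
The first entry in $K$ ensures that its mass is at most one. The other two ensure the upper bound in (2.1) for each ellipsoid. Placing the remaining mass outside $E_1\cup E_2$ gives a member of $\mathcal P(\theta_1)\cap\mathcal P(\theta_2)$.

Disjoint ellipsoids have $K=K_5$. Sufficiently close translates have $K=K_4$, because $H(r)<1$. Hence $K^*\le\min(K_4,K_5)$, and both values are attained by inequivalent pairs.

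If $K^*<\min(K_4,K_5)$, choose $\epsilon'$ with $K^*<(1-\epsilon')^{-1}<K_5$. The construction and Lemma 6.1, used with $\epsilon'$, show that a minimizing sequence in (2.2) is relatively compact. A minimizing pair has $r_1,r_2>0$, and so is inequivalent. Identifiability therefore fails for every $\epsilon\ge\epsilon^*$.

*The converse.* Let $P\in\mathcal P(\theta_1)\cap\mathcal P(\theta_2)$ for an inequivalent pair. We show that $(1-\epsilon)K^*\le1$. If the ellipsoids are disjoint, then $(1-\epsilon)K_5\le1$, as required.

Otherwise put $\Omega=(E_1\cap E_2)\setminus\{\mu_1,\mu_2\}$. This set is open and connected, so the range $\Lambda_i$ of $|x|_i$ on $\Omega$ is an open interval. For each $\rho\in\Lambda_1$, the surface $|x|_1=\rho$ has a point in $\Omega$ at which the gradients of $|x|_1^2$ and $|x|_2^2$ are linearly independent. If it did not, $|x|_2^2$ would be constant on an open piece of the surface, and by analyticity on all of it. Comparing the linear and quadratic terms would make the parameters equivalent.

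The infinitesimal elliptical rotations about $\mu_i$ are divergence-free vector fields which span the tangent planes of the level surfaces of $|x|_i$. They annihilate $P$, regarded as a distribution on $E_i$. Near the point just found the two families together span $\mathbb R^m$. Hence $\nabla P=0$ there, and $P$ has locally constant density. By symmetry this extends to a shell about the level $\rho$.

It follows that $P$ has constant density on $\{|x|_1\in\Lambda_1\}$, and likewise on $\{|x|_2\in\Lambda_2\}$. Both sets contain $\Omega$, so the constants agree.

If one ellipsoid, say $E_2$, is contained in the other, then $\Lambda_2=(0,r)$. Thus $P(E_2)\ge(1-\epsilon)w(0)\operatorname{vol}B$, and (2.1) gives $(1-\epsilon)K_4\le1$. If neither is contained in the other, convexity gives $\Lambda_i=(r_i,r)$. The constant is then at least $(1-\epsilon)c_0$, so $P$ dominates (6.1) and $(1-\epsilon)K(\theta_1,\theta_2)\le1$. This proves (i).

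*The explicit bounds.* It suffices to bound $K$ from below when $r_1,r_2>0$. Put $b(\rho)=\operatorname{vol}\{y\in B:y_1>\rho\}$. A hyperplane separates $E_1\cap E_2$ from $\{|x|_i<r_i\}$, so
$$\operatorname{vol}(E_1\cap E_2)\le s_i^mb(r_i)\le\tfrac12\operatorname{vol}S_i .$$
With $M_2\ge H(r)$ this gives $K\ge K_3$, and (ii) follows. Using the bound for both $i$ gives
$$K\ge\sum_{i=1}^2\Big[H(r_i)+w(r_i)\Big\{\int_{r_i}^r\nu-\tfrac12b(r_i)\Big\}\Big].$$
Consequently $K\ge K_5$ provided that, for $0<\rho<r$,
$$\int_\rho^r\Big(1-\frac{w(x)}{w(\rho)}\Big)\nu(x)\,dx\ge\tfrac12b(\rho). \tag{6.2}$$

For $m\ge3$, a coordinate of a uniform unit vector has a nonincreasing density on $[0,1]$. Its upper tail at $t$ is therefore at most $(1-t)/2$, whence $b(\rho)\le\frac12\int_0^r(1-\rho/x)_+\nu(x)\,dx$. Under the hypothesis of (iii), for $x\ge\rho$,
$$1-\frac{w(x)}{w(\rho)}\ge1-2^{-(x^2-\rho^2)/r^2}\ge\frac{x^2-\rho^2}{2r^2}\ge\frac{x^2}{2r^2}\Big(1-\frac\rho x\Big).$$
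Both $x^2$ and $(1-\rho/x)_+$ are nondecreasing. By Chebyshev's association inequality, the left side of (6.2) is at least $\frac{m}{2(m+2)}\int_0^r(1-\rho/x)_+\nu(x)\,dx$. Thus (6.2) holds, and $\epsilon^*=\epsilon_2^*$.

For the standard normal and $t_k$ laws, the first two coordinates give $H(r)\le1-e^{-r^2/2}$, so $r^2>2\log2$. The hypothesis of (iii) is $r^2\ge2\log2$ for the normal and $(m+k)r^2\ge2(k+r^2)\log2$ for $t_k$, and both hold. For a spherical normal density of any variance,
$$3H(r)-w(0)\operatorname{vol}B\le \mathbb E(3-e^{\chi_m^2/2})_+\le \mathbb E(3-e^{\chi_2^2/2})_+=2-\log3<1.$$
The left side is linear in $w$, so the bound extends to normal scale mixtures, including $t_k$. It says that $K_4>K_5$, which completes (iii).

For (iv), take two discs of radius $r$ whose centres are $2r-\eta$ apart. Then $M_i=H(r)+O(\eta^2)$, while the intersection has area of exact order $\eta^{3/2}$. Hence $K<K_5$ for small $\eta$. ∎

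### 6.3. Proof of Theorem 3.1.

By Lemma 6.1, $\theta$ lies in a fixed compact set if $\delta_0$ is small. This bounds $s$. If the second assertion fails, there are $P_k$ and $\theta_k=(t_k,s_k^2e^{2A_k})$, with corresponding $\delta_k$, such that $\xi^{(k)}=(t_k,A_k)$ satisfies $|\xi^{(k)}|>k\delta_k$. In particular $\delta_k\to0$.

Pass to a subsequence along which $\theta_k\to\theta$ and $P_k$ converges vaguely. Placing any missing mass far away gives $P\in\mathcal P(\theta_0)\cap\mathcal P(\theta)$. By Theorem 2.1, $\theta=(0,s^2I)$, so $\xi^{(k)}\to0$.

Apply Lemma 6.2 to the smaller of the two ellipsoids. It provides smooth $a_j$, compactly supported in $[0,r^2\min(s^2,1))$, with $P(L_ja_j)\ne0$. Put $f_k(x)=(a_jh_j)(e^{-A_k}(x-t_k))$. For large $k$, in coordinates standardized by either $\theta_0$ or $\theta_k$, this function has compact support in $B$ and bounded $C^m$ norm.

In the coordinates of $\theta_k$, it integrates to zero against every member of $\mathcal Q$. Hence $|P_kf_k|\le C'\delta_k$, where $C'$ does not depend on $k$. Choose $Q_k\in\mathcal Q$ with $\|P_k^{\theta_0}-Q_k\|\le\delta_k$. Then $Q_kf_k=O(\delta_k)$, and (4.2) gives
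$$|\xi_j^{(k)}|\,|Q_k(L_ja_j)|=O(\delta_k+|\xi^{(k)}|^2),\qquad j=0,1.$$
Since $Q_k(L_ja_j)\to P(L_ja_j)\ne0$, we obtain $|\xi^{(k)}|=O(\delta_k)$, a contradiction. ∎

### 6.4. Proof of Theorem 4.1.

An affine change of coordinates transforms $T_n$ by a nonrandom orthogonal map. We may therefore take $\theta_P=\theta_0$, and may suppose that $n$ is large. Write $x\lesssim y$ for $|x|\le C(\log n)^Cy$, and $\tilde O(y)$ for such an $x$.

*Step 1: nonrandom counterparts.* For any $P\in\mathcal P(\theta_0)$, put
$$s(\kappa)=\inf\{s>0:\Delta((0,s^2I),P)<\kappa\},\qquad \bar s=\frac1\lambda\int_\lambda^{2\lambda}s(\kappa)\,d\kappa,\qquad Q=P^{(0,\bar s^2I)}.$$
The function $s(\kappa)$ is nonincreasing, and Theorem 3.1 gives $c\le s(2\lambda)\le\bar s\le1$. Thus $Q$ is orthogonally invariant, and dominates $c$ times Lebesgue measure on $B$. It need not belong to $\mathcal Q$.

Let $a_j$ maximize (4.6) with $Q$ in place of $\hat Q$. Then
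$$Q(q_ja_j\phi)+\lambda\langle a_j,\phi\rangle_{\mathcal A}=Q(L_j\phi)\qquad(\phi\in\mathcal A). \tag{6.3}$$
The maximum value is $J_j=Q(L_ja_j)=Q(q_ja_j^2)+\lambda\|a_j\|_{\mathcal A}^2$. Repeated integration gives $\|a\|_{m+1}\le C\|a\|_{\mathcal A}$ on $\mathcal A$. Hence $\|a_j\|_{\mathcal A}$ and $J_j$ are at most $C/\lambda$, and the same is true of $\|\hat a_j\|_{\mathcal A}$. Define
$$\omega_{j,n}(P)=\bar s^{2-2j}\,\frac{Q(q_ja_j^2)}{J_j^2}\le\frac{\bar s^{2-2j}}{J_j}. \tag{6.4}$$

*Step 2: the variances.* Let $P_{[n]}$ and $P$ belong to $\mathcal P(\theta_0)$, with $P_{[n]}^{\theta_0}\to P^{\theta_0}$ along some sequence of sample sizes. We claim that, with $\bar s$ and $J_j$ computed from $P_{[n]}$,
$$\limsup\ \bar s^{2-2j}/J_j\le\omega_j(P). \tag{6.5}$$

There are $s_n\in[c,1]$ with $s_n\le\bar s+1/n$ and $\Delta((0,s_n^2I),P_{[n]})<2\lambda$. Every limit point $s$ of $s_n$ satisfies $P\in\mathcal P(0,s^2I)$. Therefore $k=\bar s/s_P$ has $\liminf k\ge1$.

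Fix a smooth $a$ with compact support in $[0,r^2)$, and put $a_{(k)}(z)=k^2a(k^2z)$. Direct substitution gives
$$(2L_ja_{(k)}-q_ja_{(k)}^2)(z)=k^{2-2j}(2L_ja-q_ja^2)(k^2z). \tag{6.6}$$
Eventually $a_{(k)}\in\mathcal A$, with bounded norm. Using it as a trial function shows that
$$\liminf\ k^{2j-2}J_j\ge P^{\theta_P}(2L_ja-q_ja^2).$$
The supremum over $a$ yields (6.5).

Since $\mathcal Q$ is compact and $\omega_j(P)\le1/\mathcal I_j^*$ on $\mathcal P(\theta_0)$, (6.4) and (6.5) prove (iii). They also show that $J_j\ge c$ uniformly, for large $n$.

For fixed $P$ with $\theta_P=\theta_0$, (6.6) and $\bar s\le1$ imply $\mathcal I_j(Q)\le\bar s^{2-2j}\mathcal I_j(P^{\theta_0})$. By (4.4), $\omega_{j,n}(P)\ge\omega_j(P)$. With (6.5), this proves that $\omega_{j,n}(P)\to\omega_j(P)$.

We also need
$$Q(q_ja_j^2)\ge c\lambda^C. \tag{6.7}$$
Now $J_j\ge c$ implies $\|a_j\|_1\ge c$, while $\|a_j\|_2\le C/\lambda$. The mean value theorem gives first $\sup|a_j|\ge c\lambda$, and then $|a_j|\ge c\lambda$ on a subinterval of $[0,r^2]$ of length $c\lambda^2$. The lower bound on $Q$ in Step 1 gives (6.7).

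*Step 3: the estimated ellipsoid.* Put $\delta_n=n^{-1/2}\log n$ and
$$\Omega_n=\{\|P_n^{\theta_0}-P^{\theta_0}\|\le\delta_n\}.$$
Changing one $X_i^\circ$ changes this norm by at most $2/n$. The bounded differences inequality (McDiarmid 1989) bounds the probability of exceeding the mean by $x$ by $e^{-nx^2/2}$. With (3.1), it gives $\Pr(\Omega_n^c)\le1/n$.

All estimates in Steps 3–5 are made on $\Omega_n$. On this event the sample meets each of $m+1$ fixed small balls in $B$, chosen so that no hyperplane meets them all. So the sample does not lie in a hyperplane, and Theorem 3.1 gives $|\tilde\mu|+|\tilde V-I|\le C\delta_n$.

For $s\in[c,1]$ and a test function $f$, the Lipschitz property of $f$ gives
$$\sup_x\big|f(s^{-1}\tilde V^{-1/2}(x-\tilde\mu))-f(x/s)\big|\le C\delta_n.$$
Also $|(P_n-P)f(\cdot/s)|\le C\delta_n$, since $f(\cdot/s)$ is supported in $B$. Hence
$$\big|\Delta((\tilde\mu,s^2\tilde V),P_n)-\Delta((0,s^2I),P)\big|\le C\delta_n .$$
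For $\kappa\in[\lambda/2,3\lambda]$, the sets defining $s(\kappa)$ and $\hat s(\kappa)$ both contain $1$, and by Theorem 3.1 contain no $s<c$. It follows that
$$s(\kappa+C\delta_n)\le\hat s(\kappa)\le s(\kappa-C\delta_n),\qquad\lambda\le\kappa\le2\lambda.$$
Integration gives $|\hat s-\bar s|\le C\delta_n/\lambda$.

*Step 4: the estimated scores.* Put $Q_n=P_n^{(0,\bar s^2I)}$, so that $\|Q_n-Q\|\le C\delta_n$. Write
$$t=\tilde\mu/\bar s,\qquad \tilde V=e^{2A},\qquad b=\bar s/\hat s,\qquad g(y)=be^{-A}(y-t).$$
Then $|t|+|A|+|b-1|\lesssim n^{-1/2}$, which is $o(\lambda)$. If $f$ is supported in $\{|y|^2\le(1-\lambda)r^2\}$, then $f\circ g$ has compact support in $B$, and $\hat Qf=Q_n(f\circ g)$. Consequently
$$(\hat Q-Q)f\lesssim n^{-1/2}\|f\|_m,\qquad \|f\circ g-f\|_m\lesssim n^{-1/2}\|f\|_{m+1}. \tag{6.8}$$

Subtract (6.3) from its empirical version, with $\phi=\hat a_j-a_j$. This gives
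$$\lambda\|\phi\|_{\mathcal A}^2\le(\hat Q-Q)(L_j\phi-q_ja_j\phi)\lesssim n^{-1/2}\|\phi\|_{\mathcal A}.$$
Thus $\|\hat a_j-a_j\|_{\mathcal A}\lesssim n^{-1/2}$. By (6.7), (6.8) and $J_j\ge c$,
$$\hat J_j/J_j-1\lesssim n^{-1/2},\qquad \hat\omega_j/\omega_{j,n}(P)-1\lesssim n^{-1/2}. \tag{6.9}$$
In particular, the exceptional cases in the definition of the estimator do not occur.

*Step 5: linearization.* Put $f_j=a_jh_j$ and $\hat f_j=\hat a_jh_j$. Since $Qf_j=0$,
$$\hat Q\hat f_j=Q(\hat f_j\circ g)+Q_nf_j+(Q_n-Q)(\hat f_j\circ g-f_j).$$
By Step 4, the last term is $\tilde O(n^{-1})$ and the middle term is $\tilde O(n^{-1/2})$.

For the first term, note that $\hat f_j(by)=a^\flat(|y|^2)h_j(y)$, where $a^\flat(z)=b^{j+1}\hat a_j(b^2z)$. The error in the scale therefore preserves the form required in (4.2). Since $\|a^\flat-a_j\|_1\lesssim n^{-1/2}$ and $\|a^\flat\|_2\lesssim1$, that formula gives, with $(\xi_0,\xi_1)=(t,A)$,
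$$Q(\hat f_j\circ g)=-\xi_jJ_j+\tilde O(n^{-1}).$$
Hence $\xi_j+\hat\xi_j=Q_nf_j/J_j+\tilde O(n^{-1})$. The definition of the update gives
$$d_0=\bar s(t+\hat\xi_0)+\tilde O(n^{-1}),\qquad d_1=A+\hat\xi_1+\tilde O(n^{-1}).$$
Using (6.7) and (6.9), we conclude that
$$T_n=\frac1{\sqrt n}\sum_{i=1}^nZ_i+\tilde O(n^{-1/2}),\qquad Z_i=\left(\frac{f_j(X_i^\circ/\bar s)}{\{Q(q_ja_j^2)\}^{1/2}}\right)_{j=0,1}. \tag{6.10}$$
The original observations appear here because $f_j(x/\bar s)$ vanishes for $x\notin B$.

*Step 6: normal approximation.* Unconditionally, the $Z_i$ are independent and identically distributed. They have mean zero and identity covariance by (4.1), and $|Z_i|\lesssim1$ by (6.7). Bentkus (2003) bounds the error of the normal approximation to their normalized sum, over convex sets, by $400p^{1/4}\mathbb E|Z_1|^3n^{-1/2}$, where $p$ is their dimension.

The standard normal measure of the $\eta$-neighbourhood of the boundary of a convex set is at most $C\eta$ (Bhattacharya and Ranga Rao 1976, Section 3). These two facts, (6.10) and $\Pr(\Omega_n^c)\le1/n$ prove (i). Part (ii) follows from (i), (6.9) and Step 2.

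For (iv), standardize by the true $\theta$. The functional $\tau$ becomes another positive linear functional with $\tau(I)=1$. Positivity gives $|\tau(\tilde V)-1|\le|\tilde V-I|$, so the conclusion of Step 3 holds with $\bar s=1$. In Step 2 take $k=1$ and use $P^{\theta_0}$ in place of $P^{\theta_P}$. The rest is unchanged. ∎

### 6.5. Proof of Theorem 5.1.

*Upper bounds.* As $y\to1$, $\ell(xy)-\ell(x)\to0$ uniformly in $x$. Theorem 4.1(i) and (ii) therefore give
$$R_{j,n}(\hat T,P)-G_j(\omega_{j,n}(P))\to0$$
uniformly. The function $G_j$ is continuous and nondecreasing, and $s_P\le1$ on $\mathcal P_1$. So the upper bound in (ii) follows from Theorem 4.1(iii).

For (i), let $P_{[n]}\to P$ weakly in $\mathcal P$, and put $\theta_n=\theta_{P_{[n]}}$. By Lemma 6.1, every subsequence has a further subsequence along which $\theta_n\to\theta$, with $P\in\mathcal P(\theta)$ and $P_{[n]}^{\theta_n}\to P^\theta$. Standardizing and applying (6.4) and (6.5) gives
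$$\limsup\omega_{j,n}(P_{[n]})\le\omega_j(P).$$
The weak topology is metrizable, so a diagonal argument gives the upper bound in (i).

*Lower bounds.* Fix any $\theta$ with $P\in\mathcal P(\theta)$, and put $Q=P^\theta$. We prove the lower bound $G_j(s^{2-2j}/\mathcal I_j(Q))$ in every neighbourhood of $P$, using only distributions which have the same scale $s$. Taking $\theta=\theta_P$ will give (i). Taking $s=1$ and $Q$ a minimizer in (4.3) will give (ii).

After an affine change and a rescaling of $\ell$, we may take $\theta=\theta_0$. There is nothing to prove if $\mathcal I_j(Q)=\infty$. Otherwise let $u$ be as in Lemma 6.2, and extend it by the constant $u(r-)$ on $[r,\infty)$.

Fix a small $\eta>0$. For $\xi\in\mathcal H_j$ near zero, let $g_\xi(x)=x-\xi$ if $j=0$, and $g_\xi(x)=e^{-\xi}x$ if $j=1$. Define
$$P_\xi(dx)=u(|g_\xi x|)\,1\{|x|<r+\eta\}\,dx+Q(\{0\})\,\delta_{\{0\}}(dx)+R(dx).$$
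To obtain $R$, restrict $P$ to $B^c$, move the mass in $\{r\le|x|<r+\eta\}$ radially to radius $r+\eta$, and multiply by the constant which makes $P_0$ a probability measure. This is possible for small $\eta$, since $P(B^c)\ge(1-\epsilon)(1-H(r))>0$. As $\eta\downarrow0$, $P_0\to P$ weakly, and in total variation if $P(\partial B)=0$.

The maps $g_\xi$ preserve volume, and $u-u(r-)$ vanishes beyond $r$. So for small $\xi$, $P_\xi$ is a probability measure. It belongs to $\mathcal P(\xi,I)$ if $j=0$, in which case there is no atom, and to $\mathcal P(0,e^{2\xi})$ if $j=1$.

Put $\varphi(x)=u(|x|)^{1/2}-u(r-)^{1/2}$. Let $D_\xi\varphi(x)$ be $\xi'\nabla\varphi(x)$ if $j=0$, and $(\xi x)'\nabla\varphi(x)$ if $j=1$. By Lemma 6.2,
$$4\int(D_\xi\varphi)^2\,dx=|\xi|^2\mathcal J,\qquad 0<\mathcal J=\int_0^r\frac{u'^2}{u}\sigma_j\le\mathcal I_j(Q).$$
For almost every $x$ the path $\kappa\mapsto g_{\kappa\xi}x$ avoids the origin, and so
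$$\varphi\circ g_\xi-\varphi=-\int_0^1(D_\xi\varphi)\circ g_{\kappa\xi}\,d\kappa=-D_\xi\varphi+o(|\xi|)\quad\text{in }L^2.$$
The last equality uses the strong continuity of composition with $g_\xi$ in $L^2$. The left side is the difference of the root densities of $P_\xi$ and $P_0$. The family is thus differentiable in quadratic mean at zero, with information $\mathcal J$ times the identity.

For such a family, the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that any estimators $\xi_n$ satisfy
$$\sup_{F\text{ finite}}\ \liminf_n\ \max_{h\in F}\ \mathbb E_{h/\sqrt n}\,\ell\big(|\sqrt n\,\xi_n-h|\big)\ge G_j(1/\mathcal J)\ge G_j(1/\mathcal I_j(Q)).$$
Let $T=(\mu_n,V_n)$. For $j=0$ take $\xi_n=\mu_n$, so that $|d_0|=|\xi_n-\xi|$. For $j=1$ take $\xi_n=\frac12\log V_n$. Then $|d_1|\ge|\xi_n-\xi|$, by the inequality
$$|\log(V_1^{-1/2}V_2V_1^{-1/2})|\ge|\log V_1-\log V_2|$$
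for positive definite matrices (Bhatia 2007, Theorem 6.1.4). Finally, choose $\eta$ so that $P_0$ is interior to the given neighbourhood of $P$. Each $P_{h/\sqrt n}$ then eventually lies in that neighbourhood, and the lower bound follows. ∎
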